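# Value-at-Risk Optimization Within a Constant Factor of the Bayes-Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for maximizing the *value-at-risk* (VaR) of an expensive function have no-regret or one-step guarantees. Neither kind compares their query cost with that of the Bayes-optimal policy, and we show that V-UCB can exceed that cost by a factor linear in the number of environments. For finite domains with independent priors, we give a polynomial-time algorithm that certifies the VaR maximizer at a universal constant times the optimal expected cost. The constant does not depend on the number of designs or environments, the risk level, the environmental distribution, the priors, the noise, or the query costs. The proof reduces optimization to threshold tests on single designs. This reduction also holds with correlated environments, a positive tolerance, and any monotone risk measure. When the environments are equally likely and the optimal value must also be certified, changing only how V-UCB selects the environment brings it within a factor $e$ of the optimum.

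## 1. Introduction

An expensive simulator $f(x,z)$ takes a *design* $x$ and an *environment* $z$. We may set both during optimization, but at deployment the environment is a random variable $Z$. A risk-averse user wants the design that maximizes the VaR, a lower quantile of $f(x,Z)$. Given a prior, some policy minimizes the expected cost of finding this design and certifying it. That *Bayes-optimal* policy solves a dynamic program whose size is exponential in the number of inputs $(x,z)$. We ask whether a tractable policy can come close to it.

Cakmak et al. (2020) use a one-step lookahead, which carries no guarantee over many steps. Nguyen et al. (2021) propose V-UCB, which selects $x$ optimistically and selects $z$ as a *lacing value*: an environment whose confidence interval contains that of the VaR. They prove a no-regret bound for any lacing value and choose among them by a heuristic. Later work treats other risk measures and unknown hyperparameters (Inatsu, 2025; Margraf et al., 2026), and gives gap-dependent bounds for grouped bandits (Lau et al., 2023). These results do not bound the ratio to the Bayes-optimal cost.

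Such ratios are known for neighboring problems with independent priors. Index policies are optimal for selecting among alternatives that can each be inspected in only one way (Weitzman, 1979; Dumitriu et al., 2003; Gupta et al., 2019), and Xie et al. (2024) bring them to Bayesian optimization (BO). Our designs can be inspected in many ways, so they form a *superprocess*, for which index policies need extra conditions (Whittle, 1980; Chawla et al., 2024).

When one query reveals a variable completely, there are:

- an optimal policy for one unweighted threshold function (Ben-Dov, 1981; Salloum & Breuer, 1984);
- a 3-approximation for one weighted threshold function (Deshpande et al., 2013);
- a constant-factor approximation for a conjunction of disjoint unweighted threshold functions with unit costs (Hellerstein et al., 2026);
- a constant-factor approximation for finding an approximate minimizer (Al-Thani & Nagarajan, 2025).

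VaR optimization combines many weighted quantiles, an unknown threshold, and repeated noisy queries. We know of no earlier constant-factor guarantee for it.

Our contributions are as follows.

**Firstly**, we prove that optimization over independent designs reduces, at a constant loss, to comparing single designs with a fixed threshold (Theorem 1). The prior within a design is arbitrary.

**Secondly**, we solve these comparisons for VaR with an index rule. This gives a polynomial-time constant-factor approximation for independent inputs and any distribution of $Z$ (Theorem 2).

**Lastly**, we give a choice of lacing value that makes V-UCB an $e$-approximation for certifying the maximizer and its value under uniform $Z$ (Theorem 3).

## 2. Problem Statement and Background

There are $N\ge2$ designs and $n$ environments, with known masses $w_z=P(Z=z)>0$. For a set $H$ of environments, $w(H)$ is its mass. The VaR of a random variable $X$ at level $\alpha\in(0,1)$ is
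$$V_\alpha(X)=\inf\{v:P(X\le v)\ge\alpha\}.$$

Each input $(x,z)$ can be queried up to $m$ times. Each query has a known positive cost, which may depend on the input and the repetition. Let $c_{\min}$ be the smallest cost and $c_{\rm tot}$ the sum of all costs. Responses are recorded at finite precision and have a known joint prior. We regard them as drawn in advance, and call the responses belonging to $x$ its *table*. A *state* consists of the entries revealed so far.

The user supplies confidence bounds $l(x,z)$ and $u(x,z)$ as functions of the state. As in Nguyen et al. (2021), these give bounds on the VaR:
$$L_x=V_\alpha(l(x,Z)),\qquad U_x=V_\alpha(u(x,Z)).$$
Given a tolerance $\epsilon\ge0$, a policy must query until
$$\text{some design }x\text{ has }L_x+\epsilon>U_{x'}\text{ for all }x'\ne x.\tag{1}$$
This design is $\epsilon$-optimal whenever the bounds are valid. We assume that (1) fails initially and holds once everything is revealed. OPT denotes the least expected cost of any adaptive policy with these bounds and this stopping rule.

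We use two models, the second a special case of the first.

**(A) Independent designs.** The tables are independent. The bounds $L_x,U_x$ depend only on the revealed part of the table of $x$. Revealing more never decreases $L_x$ or increases $U_x$.

**(B) Independent inputs.** The response sequences of different inputs are independent. Each interval $[l(x,z),u(x,z)]$ is nonempty, depends only on the responses at $(x,z)$, and never widens.

Model (A) allows a Gaussian process prior across environments, using the tightest bounds obtainable from any part of the data. It also allows $V_\alpha$ to be replaced by any monotone risk measure, such as conditional VaR.

To use $\epsilon=0$ with noisy responses, let the $m$-th query collapse its interval to the midpoint, and break ties by arbitrarily small shifts. If the intervals before collapse are valid and have width at most $\Delta$, the certified design is $\Delta$-optimal, up to those shifts.

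Computing OPT is NP-hard even in model (B). With two designs, one of known value, and deterministic responses, it contains the minimum knapsack problem. The next example shows that V-UCB does not approximate OPT.

**Example 1.** Take unit costs, noiseless queries, uniform $Z$ and $\alpha\le1/n$. The VaR is then a minimum, and the lacing values are the minimizers of $l$. Design 1 has known value 0. With $\beta=4\log n$, let independently
$$f(2,z)\sim\mathcal N(0.9\sqrt\beta,\,1)\quad(z<n),\qquad f(2,n)\sim\mathcal N(-0.009\sqrt\beta,\,10^{-4}).$$
Use the bounds $\mu\pm\sqrt\beta\,\sigma$. Only the signs of the responses matter, so rounding is harmless.

Each value differs in sign from its mean with probability at most $n^{-1.62}$. Querying $z=n$ first therefore gives $\mathrm{OPT}\le1+n^{-0.62}$. Every other environment has a smaller lower bound, so V-UCB makes all $n$ queries with probability at least $1-n^{-0.62}$, whichever lacing values it selects.

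## 3. Near-Optimal BO of VaR

### 3.1. Threshold Tests and the Query Selection Strategy for $x$

Given a threshold $\theta$, call $x$ *rejected* if $U_x<\theta$ and *accepted* if $L_x+\epsilon\ge\theta$. Rule (1) holds as soon as one design is accepted and all others are rejected. A *goal* is either to reject a given design or to accept some design in a given set.

**Definition 1 (Tester).** A *tester* for a goal, with *prize* $\lambda>0$, is a deterministic policy that uses only the designs named in the goal and satisfies the following from every state.

- **(T1)** Its expected cost is at most $2\lambda$.
- **(T2)** If any randomized policy $\pi$ on these designs is run from the same state on the same tables, then
$$P(\pi\text{ reaches the goal and the tester does not})\le\mathbb E[\text{cost of }\pi]/\lambda.$$

Testers can be obtained without planning across designs.

**Lemma 1.** *In model (A), go through the designs named in the goal. On each one, run a deterministic policy maximizing $\lambda P(\text{this design meets the goal})-\mathbb E[\text{cost}]$, and halt at the first success. This is a tester.*

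The proof is in Appendix A. We combine testers into rounds.

> **Round$(\theta,\Lambda)$**
>
> 1. For each design in turn, run its rejection tester with prizes $\lambda_0,2\lambda_0,4\lambda_0,\dots$ until it is rejected, where $\lambda_0=\Lambda/(8N)$. Refuse a test, and move to the next design, if it would bring this design's total of prizes above $\Lambda$ or the round's total above $2\Lambda$.
> 2. Let $A$ be the set of designs $x$ such that all $x'\ne x$ are rejected. If $A\neq\emptyset$, run the acceptance tester for $A$ with prize $\Lambda$.

By (T1), a round has expected cost at most $6\Lambda$. Let $p(\theta,\Lambda)$ be the posterior probability that (1) holds at its end.

The optimal policy chooses its separating threshold adaptively and uses what it learns about one design to decide how to query the others. The next lemma shows that a threshold fixed in advance, with designs tested separately, still succeeds with constant probability.

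**Lemma 2 (Existence of a separating threshold).** *In model (A), suppose that from the current state some policy spends at most $b>0$ and achieves (1) with probability at least $1/2$. Then for every $\Lambda\ge2^{14}b$, some possible value $\theta$ of some $L_x+\epsilon$ has $p(\theta,\Lambda)\ge2^{-13}$.*

The proof is in Appendix B. In the following algorithm, $\theta$ ranges over the possible values of the $L_x+\epsilon$, and $\Lambda$ ranges over $\{2^jc_{\min}:j\ge0\}$.

> **Algorithm 1.** Repeat until (1) holds:
>
> 1. Let $\Lambda^*$ be the least $\Lambda$ for which some $\theta$ has $p(\theta,\Lambda)\ge2^{-13}$.
> 2. Choose any pair with $\Lambda\le\Lambda^*$ and $p(\theta,\Lambda)\ge2^{-14}$.
> 3. Run Round$(\theta,\Lambda)$.

The gap between the two probabilities allows $p$ to be estimated by simulation from the posterior, which uses no real queries.

**Theorem 1.** *There is a universal constant $C$ such that, in model (A), for every $\epsilon\ge0$ and any testers, Algorithm 1 has expected cost at most $C\cdot\mathrm{OPT}$. With the testers of Lemma 1, it can be implemented with a number of arithmetic operations polynomial in $N$, the number of states of a single design, and $\log(c_{\rm tot}/c_{\min})$.*

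The proof, in Appendix C, gives $C<2^{33}$. We have not tried to make this constant small.

### 3.2. Indices and the Query Selection Strategy for $z$

A single design can still have exponentially many states in $n$. In model (B) we replace Lemma 1 with an index rule.

Fix a design and a goal for that design, and omit $x$ from the notation.

- For rejection, call $z$ *good* if $u(z)<\theta$, and call a set *heavy* if its mass is at least $\alpha$.
- For acceptance, call $z$ *good* if $l(z)+\epsilon\ge\theta$, and call a set *heavy* if its mass exceeds $1-\alpha$.

In both cases a good environment stays good, and the goal holds exactly when the good environments form a heavy set.

After $s$ queries to $z$, define its *index* $\gamma_z(s)$ and its *price* $Y_z(s)=\max_{s\le r\le m}\gamma_z(r)$ by backward induction. The index is 0 if $z$ is good, and $\infty$ if $z$ has no chance of becoming good. Otherwise it is the unique positive solution of
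$$\mathbb E\big[(\gamma_z(s)-Y_z(s+1))_+\ \big|\ \text{first }s\text{ responses}\big]=\text{cost of query }s+1.\tag{2}$$
The index is known in the current state, while the price depends on future responses. These are forms of the reservation value of Weitzman (1979) and the prevailing charge of Weber (1992) and Dumitriu et al. (2003).

> **Index test with prize $\lambda$.** Call $z$ *eligible* if its current index lies in $(0,\lambda]$. Repeatedly query the eligible $z$ with the smallest $\gamma_z/w_z$, breaking ties in a fixed order. When an environment becomes good, charge it the largest index it had during the test. Stop when the goal holds, no environment is eligible, or the total charge exceeds $\lambda$.

**Lemma 3.** *In model (B), the index test is a tester for rejecting or accepting a single design.*

When $\epsilon=0$, Algorithm 1 needs no other testers.

**Theorem 2.** *In model (B) with $\epsilon=0$, Algorithm 1 with index tests has expected cost at most $C\cdot\mathrm{OPT}$, for every $\alpha$ and every distribution of $Z$. If each input is specified as a finite Markov chain, the number of arithmetic operations is polynomial in the total size of these chains and $\log(c_{\rm tot}/c_{\min})$.*

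Both results are proved in Appendix D.

### 3.3. On the Selection of a Lacing Value

Suppose now that the maximum VaR must be certified along with its maximizer. The stopping rule becomes
$$\max_xL_x=\max_xU_x.\tag{3}$$
Let $\mathrm{OPT}_{\rm val}$ be the least expected cost of achieving (3).

In this subsection we use model (B) with uniform $Z$, so that $V_\alpha$ is the $k$-th smallest value, where $k=\lceil\alpha n\rceil$. Each interval collapses to a point $g(x,z)$ by its $m$-th query. Different inputs have no possible endpoint in common, which small shifts can ensure. Write
$$v_x=V_\alpha(g(x,Z)),\qquad M_x=\max_{x'\ne x}v_{x'}.$$

Consider one design and a threshold $\theta$ that is not one of its possible endpoints, with $U>\max(L,\theta)$.

**Definition 2 (Index lacing value).** Sort the environments by increasing rejection index for $\theta$, breaking ties by increasing lower bound. The *index lacing value* is the environment with the largest upper bound among the first $k$.

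Appendix E shows that this environment satisfies
$$[\max(L,\theta),\,U]\subset[l(z),u(z)].\tag{4}$$
It therefore laces the part of the VaR interval above $\theta$. When $L>\theta$, it is a lacing value in the sense of Nguyen et al. (2021).

**Lemma 4.** *From every state, querying the index lacing value minimizes the expected cost of reaching "$U<\theta$ or $L=U$".*

Choosing from the intersection of two orders is the idea behind the one-shot rule of Ben-Dov (1981) and Salloum & Breuer (1984). Our proof also uses an argument about unavoidable queries in the style of Kahan (1991).

The ideal threshold for $x$ is $M_x$, which is unknown. We descend through its prior quantiles on a randomly shifted geometric grid, as in online bidding (Chrobak et al., 2008).

> **Algorithm 2.** Draw $\xi$ uniformly from $(0,1)$. For $j\ge1$, set $q_j=e^{-(j-1+\xi)}$ and $\theta_{x,j}=V_{q_j}(M_x)$, computed under the prior. Repeat until (3) holds:
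>
> 1. Select $x=\arg\max_{x'}U_{x'}$.
> 2. Let $j$ be the least integer with $\theta_{x,j}<U_x$.
> 3. Query $x$ at its index lacing value for $\theta_{x,j}$.

Step 1 is the rule of V-UCB. The law of $M_x$ is computable in polynomial time, since each $P(v_x\le\theta)$ is a tail probability of a sum of independent indicators.

**Theorem 3.** *Under the assumptions of this subsection, Algorithm 2 has expected cost at most $e\cdot\mathrm{OPT}_{\rm val}$.*

Lemma 4 and Theorem 3 are proved in Appendix E.

**Remark 1.** If $\alpha\le\min_zw_z$, the objective is $\max_x\min_zf(x,z)$, as in the adversarially robust BO of Bogunovic et al. (2018). All three theorems apply to it. Definition 2 then selects the smallest index, where their StableOpt algorithm selects the smallest lower bound.

## 4. Conclusion

With independent inputs, the VaR maximizer can be certified in polynomial time at a constant multiple of the Bayes-optimal cost. For equally likely environments, an index choice of lacing value certifies the maximizer and its value within a factor $e$.

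The comparison is with policies that use the same confidence bounds and stopping rule, and it does not cover priors that correlate different designs. For $\epsilon>0$, Theorem 1 gives a constant factor, but whether that factor can be attained in time polynomial in $n$ remains open.

## Appendix A. Conventions and Proof of Lemma 1

We use three facts throughout.

*Conditioning.* Given the history of a policy, the tables remain independent, and each has its prior law conditioned on its revealed entries. In model (B), the same holds for individual inputs.

*Restriction.* A policy induces a randomized policy on any subset of the designs, with the other tables serving as its random seed.

*Replay.* A policy meant for an earlier state can be run from a later one. It ignores the extra information and reads known entries for free. It pays no more than before. By monotonicity of the bounds, it still achieves any goal or stopping rule that it would have achieved.

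**Proof of Lemma 1.** Doing nothing has nonnegative value, so each run has expected cost at most $\lambda$ times its success probability. At most one run succeeds. The total expected cost is thus at most $\lambda$, which gives (T1).

Suppose every run fails, and let $h$ be the final state. By optimality, no continuation on any of these designs has positive value. Replay $\pi$ from $h$ and restrict it to a design $x$. This gives
$$\lambda P(\pi\text{ meets the goal through }x\mid h)\le\mathbb E[\text{cost of }\pi\text{ on }x\mid h].$$
Summing over $x$ and averaging over the failure states gives (T2). ∎

## Appendix B. Proof of Lemma 2

All probabilities are conditional on the current state. Let $\pi$ be the given policy and $K_x$ its spending on $x$, so that $\sum_xK_x\le b$. Let $E$ be the event that $\pi$ achieves (1). On $E$, let $W$ be a design witnessing (1), and let $\Theta=L_W+\epsilon$ in the final state of $\pi$. For any fixed $\theta$:

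- on $E\cap\{\Theta\le\theta\}$, the policy $\pi$ rejects every design other than $W$;
- on $E\cap\{\Theta\ge\theta\}$, it accepts $W$.

Fix $\theta$ for now. Let $\Phi_x$ be the total of the prizes that step 1 of the round would use on $x$ if no test were refused, with $\Phi_x=\infty$ if $x$ is never rejected. Put $S_{-x}=\sum_{x'\ne x}\Phi_{x'}$. If $S_{-x}\le\Lambda$, no test of a design other than $x$ is refused, and so $x\in A$.

For each $x$, run a separate copy of $\pi$ on the real table of $x$ and on fresh independent copies of the other tables. Let $Q_x$ be the event that this copy accepts $x$. The pairs $(\Phi_x,\mathbf 1_{Q_x})$ are independent across $x$, and
$$P(Q_x)\ge P(E,\,W=x,\,\Theta\ge\theta).\tag{5}$$

**Step 1: the testers reject cheaply when $\pi$ does.** We claim that
$$P(E,\ \Theta\le\theta,\ S_{-W}>\Lambda/2)\le1/32.\tag{6}$$

Put $\eta=2^{-9}$. Call a test of $x$ with prize $\lambda$ *wasted* if it fails although $\pi$ rejects $x$ with $K_x\le\eta\lambda$. Apply (T2) to $\pi$, replayed, restricted to $x$, and halted before its spending on $x$ exceeds $\eta\lambda$. This shows that, given the past of the round, each test is wasted with probability at most $\eta$.

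Let $X$ be the total prize of the wasted tests. Then $\mathbb EX\le2\eta\Lambda$, so $P(X>\Lambda/8)\le16\eta=1/32$.

Suppose that $E$ holds, $\Theta\le\theta$, and $X\le\Lambda/8$. For $x\ne W$, let $t_x$ be the total prize of the tests requested for $x$, including a refused one if there is one. Each request after the first follows a failure with half its prize. Hence $t_x$ is at most $\lambda_0$ plus twice the total prize of the failed tests of $x$.

A failed test that is not wasted has $\lambda<K_x/\eta$. Since the prizes double, such tests have total prize at most $2K_x/\eta$. Therefore
$$\sum_{x\ne W}t_x\le N\lambda_0+\frac{4b}{\eta}+2X\le\frac\Lambda8+\frac\Lambda8+\frac\Lambda4=\frac\Lambda2.$$
The prizes used on $W$ total at most $\Lambda$, so none of these requests is refused. Thus $t_x=\Phi_x$ for $x\ne W$, which proves (6).

**Step 2: choosing the threshold.** We find a possible value $\theta$ of $\Theta$ such that
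$$P\big(\exists x:\ Q_x\text{ occurs and }S_{-x}\le\Lambda\big)\ge2^{-12}.\tag{7}$$

*Case 1: some $x$ has $P(E,W=x)\ge1/8$.* Let $\theta$ be a median of $\Theta$ conditional on this event. By (5), $P(Q_x)\ge1/16$. By (6), $P(S_{-x}\le\Lambda)\ge1/16-1/32$. These two events are independent, so both occur with probability at least $2^{-9}$.

*Case 2: every $x$ has $P(E,W=x)<1/8$.* Let $\theta$ be a median of $\Theta$ conditional on $E$. We first prove that
$$q:=P\Big(\sum_x\Phi_x\le\Lambda\Big)\ge\frac3{512}.\tag{8}$$
We may assume $q<1/32$. Define
$$r_x=P(\Phi_x>\Lambda/2),\qquad h_x=P(E,\ W=x,\ S_{-x}\le\Lambda/2,\ \Phi_x>\Lambda/2).$$
By (6), $\sum_xh_x\ge1/4-1/32-q\ge3/16$. Each $h_x$ is below $1/8$, so summing over ordered pairs gives
$$\sum_{x\ne x'}h_xh_{x'}\ge\frac3{16}\Big(\frac3{16}-\frac18\Big)=\frac3{256}.$$

On the other hand, independence gives
$$h_x\le r_xP(S_{-x}\le\Lambda/2),\qquad h_{x'}\le r_{x'}\prod_{y\ne x'}(1-r_y),\qquad(1-r_x)P(S_{-x}\le\Lambda/2)\le q.$$
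For $x\ne x'$, these combine to
$$h_xh_{x'}\le q\,r_xr_{x'}\prod_{y\ne x,x'}(1-r_y).$$
The factor multiplying $q$ is the probability that $x$ and $x'$ are exactly the designs with $\Phi>\Lambda/2$. These probabilities sum to at most 2 over ordered pairs. Hence $2q\ge3/256$, which is (8).

By (5), $\sum_xP(Q_x)\ge1/4$. Using independent coins, choose subevents $Q'_x\subset Q_x$ whose probabilities sum to exactly $1/4$. Three or more of them occur with probability at most $(1/4)^3/3!=1/384$.

Let $T_x$ be the event that $Q'_x$ occurs, $S_{-x}\le\Lambda$, and at most two other events $Q'_y$ occur. By independence and (8),
$$P(T_x)\ge P(Q'_x)\Big(\frac3{512}-\frac1{384}\Big)=\frac5{1536}P(Q'_x).$$
At most three of the $T_x$ occur together. Their union therefore has probability at least $\frac13\cdot\frac14\cdot\frac5{1536}>2^{-12}$, which proves (7).

**Step 3: acceptance.** From the state after step 1 of the round, consider the randomized policy that replays, for each $x\in A$, the copy of $\pi$ defining $Q_x$. It pays only for entries of real tables. Averaged over that state, its expected cost is at most $\sum_x\mathbb EK_x\le b$.

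On the event in (7), this policy accepts a design in $A$. By (T2), the acceptance tester does so with probability at least $2^{-12}-b/\Lambda\ge2^{-13}$. Whenever it does, (1) holds. ∎

## Appendix C. Proof of Theorem 1

We compare tails of the two costs, in the manner of minimum-latency analyses such as that of Im et al. (2016).

**Cost.** Let $K^*\ge c_{\min}$ be the cost of a deterministic optimal policy on the same tables. Let $R$ be the number of rounds. Let $\mathcal F_r$ be the history up to the choice of $(\theta_r,\Lambda_r)$ in round $r$, or the whole history if $r>R$. Define
$$b_r=\min\{b:P(K^*\le b\mid\mathcal F_r)\ge1/2\}.$$

Replay the optimal policy and halt it before it spends more than $b_r$. This policy meets the hypothesis of Lemma 2. Hence $\Lambda^*$ exists and $\Lambda_r\le2^{15}b_r$.

Each round is the last with conditional probability at least $2^{-14}$, so
$$\mathbb E[\text{cost}]\le6\cdot2^{15}\sum_r\mathbb E[b_r\mathbf 1\{R\ge r\}]\le6\cdot2^{29}\,\mathbb Eb_R.$$
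If $b_R>t$, the martingale $P(K^*>t\mid\mathcal F_r)$ exceeds $1/2$ at some $r$. Doob's maximal inequality gives $P(b_R>t)\le2P(K^*>t)$. Integrating over $t$ gives $\mathbb Eb_R\le2\,\mathrm{OPT}$. The expected cost is thus at most $3\cdot2^{31}\,\mathrm{OPT}$.

**Implementation.** A round with $p>0$ makes at least one query, so there are at most $Nnm$ rounds. Only pairs with $\Lambda\le2^{15}c_{\rm tot}$ need to be considered, and there are polynomially many of them. Each round uses $O(N\log N)$ tests, and Lemma 1 is implemented by backward induction on single designs.

Estimate each $p(\theta,\Lambda)$ by simulating the round. Among pairs with estimate at least $3\cdot2^{-15}$, select one with the smallest $\Lambda$. If there is none, query everything.

If all estimates are within $2^{-15}$ of the truth, this is a valid choice in Algorithm 1. By Hoeffding's inequality and a union bound, polynomially many simulations make the probability of any larger error in the whole run at most $c_{\min}/c_{\rm tot}$.

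Until such an error occurs, the implementation agrees with a valid run of Algorithm 1. Its cost never exceeds $c_{\rm tot}$, so errors add at most $c_{\min}\le\mathrm{OPT}$ in expectation. Thus $C=3\cdot2^{31}+1$ suffices. ∎

## Appendix D. Proof of Lemma 3 and Theorem 2

Write $Y_z$ for the price in the starting state, and $Y(H)=\sum_{z\in H}Y_z$. Let $B_z$ be the event that $z$ is good once fully queried. Its prices are finite exactly on $B_z$.

For a policy, let $K_z$ be its spending on $z$. Define the *drop* $D_z$ as the starting price minus the final price on $B_z$, and as 0 off $B_z$. Then $0\le D_z\le Y_z$, and $D_z=Y_z$ if $z$ ends good.

**Lemma 5.** *Conditional on all responses at other inputs and on the policy's seed, $\mathbb EK_z\ge\mathbb ED_z$. Equality holds if $z$ is queried only when $0<\gamma_z<\infty$.*

*Proof.* Under this conditioning, whether query $s+1$ is made depends only on the first $s$ responses at $z$. If $0<\gamma_z(s)<\infty$, that query contributes $(\gamma_z(s)-Y_z(s+1))_+$ to the drop. By (2), the conditional mean of this contribution equals the query's cost. Any other query contributes nothing. Summing over $s$ proves the lemma. ∎

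**Proof of Lemma 3.**

*(T1).* Let $z$ be an environment that is not good when the test ends. We claim that its final index is the largest it had during the test.

Otherwise, consider the last query made to $z$ at its largest index. At that time $z$ was first in the selection order. Afterward its index is smaller and positive, so it stays eligible and receives every later query. No environment then becomes good, so none of the three stopping conditions can arise. This contradicts the end of the test.

Such environments therefore have $D_z=0$. An environment that becomes good has $D_z=Y_z$, which equals its charge. By Lemma 5, the expected cost equals the expected total charge. Each charge is at most $\lambda$, and the total before the last charge is at most $\lambda$. This gives (T1).

*(T2).* We show that the test succeeds whenever some heavy set $H$ has $Y(H)\le\lambda$. Suppose it fails, with final good set $G$. Since $G$ is not heavy, $w(G)<w(H)$, and so $H\setminus G$ is nonempty.

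Every $z'\in H\setminus G$ has index in $(0,Y_{z'}]$ throughout the test, so it is always eligible. The test must therefore have stopped because $Y(G)>\lambda$.

Let $\rho=\min_{z'\in H\setminus G}Y_{z'}/w_{z'}$. Each $z\in G$ either has $Y_z=0$, or was selected at index $Y_z$ in preference to every member of $H\setminus G$. In both cases $Y_z/w_z\le\rho$. Hence
$$Y(G\setminus H)\le\rho\,w(G\setminus H)\le\rho\,w(H\setminus G)\le Y(H\setminus G).$$
This gives $Y(G)\le Y(H)\le\lambda$, a contradiction.

Now suppose that a policy $\pi$ succeeds while the test fails. The final good set of $\pi$ is heavy, so the total drop of $\pi$ exceeds $\lambda$. Markov's inequality and Lemma 5 give (T2). ∎

**Proof of Theorem 2.** If $|A|\ge2$ in step 2 of a round, every design is rejected. Then $L_x\le U_x<\theta$ in all later states. With $\epsilon=0$ no design can be accepted, so doing nothing is a tester. Every other goal concerns a single design and is covered by Lemma 3. The cost bound follows from Theorem 1.

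At any state of an input's Markov chain, the price is supported on the indices of that state and later states. Its law and the solution of (2) are therefore computable by backward induction in polynomially many operations. Each $L_x$ is a lower endpoint of some input, so there are polynomially many thresholds. The implementation in Appendix C now has the stated complexity. ∎

## Appendix E. Proof of Lemma 4 and Theorem 3

**Proof of (4).** Among any $k$ environments, the largest upper bound is at least $U$.

An environment with $l(z)>\theta$ has infinite index. Such environments come last in the order of Definition 2, sorted by their lower bounds. If one of them is among the first $k$, it has $l(z)\le L$. Thus the selected environment has $l(z)\le\max(L,\theta)$.

In particular, its interval is not a point, so it can be queried. It is also not good, since $u(z)\ge U>\theta$. ∎

**Proof of Lemma 4.** We compare the rule with any policy $\pi$ that completes the task. Here $B_z=\{g(z)<\theta\}$. Let $\nu$ be the number of events $B_z$ that occur, and let $O_z$ be the event that at least $k$ of the $B_{z'}$ with $z'\ne z$ occur. For each $z$, the events
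$$\{\nu<k\},\qquad\{\nu=k\}\cap B_z,\qquad O_z$$
partition the sample space. We treat their contributions to $\sum_z\mathbb EK_z$ in turn.

*On $\{\nu<k\}$.* Here $v>\theta$, so $\pi$ must end with $L=U=v$. The values $g(z)$ are distinct. The final state of $\pi$ therefore has $u(z)\le v$ whenever $g(z)\le v$, and $l(z)\ge v$ whenever $g(z)\ge v$.

By (4), the rule queries only intervals that contain $v$ and are not points. If $g(z)=v$, the policy $\pi$ must reduce this interval to a point. If $g(z)\ne v$, then $v$ is an endpoint of another input and lies strictly inside the interval, so $\pi$ must again shrink it. Every query made by the rule is thus also made by $\pi$.

*On $\{\nu=k\}\cap B_z$.* The policy $\pi$ must end with $U<\theta$, so it queries $z$ at least until $z$ is good. The rule never queries a good environment, so it spends no more on $z$.

*On $O_z$.* This event depends only on the other environments, so Lemma 5 applies on it. Also $O_z\cap B_z=\{\nu>k\}\cap B_z$, and $D_z=0$ off $B_z$. Hence every policy satisfies
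$$\sum_z\mathbb E[K_z\mathbf 1_{O_z}]\ge\mathbb E\Big[\mathbf 1\{\nu>k\}\sum_zD_z\Big].\tag{9}$$
On $O_z$ at least $k$ indices are always finite, so the rule queries only at positive finite indices. It therefore attains equality in (9).

On $\{\nu>k\}$, the policy $\pi$ ends with at least $k$ good environments. Its total drop is at least the sum of the $k$ smallest starting prices. It remains to show that the rule's total drop is at most this sum.

Let $y^*$ be the $k$-th smallest starting price. An index never exceeds the current price, and the price of $z$ first drops at a query made with index exactly $Y_z$. No environment with $Y_z>y^*$ can have a drop, because $k$ others would precede it in the order.

When an environment with $Y_z=y^*$ first drops, it is preceded by all those with $Y_{z'}<y^*$ and by all those with $Y_{z'}=y^*$ that have already dropped. These number at most $k-1$. All drops are therefore confined to a set of $k$ environments with the smallest starting prices, as required.

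Adding the three contributions proves the lemma. ∎

**Proof of Theorem 3.** For $\theta$ in the support of $M_x$, let $J_x(\theta)$ be the least expected cost of reaching "$U_x<\theta$ or $L_x=U_x$" from the initial state.

*Lower bound.* When (3) holds, both sides equal $\max_xv_x$. If $v_x>M_x$, this forces $L_x=U_x$. Otherwise $U_x\le M_x$, and the inequality is strict because different inputs share no endpoints.

Conditional on the other tables, any policy achieving (3) thus restricts to a policy on $x$ that completes the task with threshold $M_x$. Therefore
$$\mathrm{OPT}_{\rm val}\ge\sum_x\mathbb EJ_x(M_x).\tag{10}$$

*Upper bound.* The design selected by Algorithm 2 has $U_x>M_x$. For large $j$, the threshold $\theta_{x,j}$ is the least possible value of $M_x$, so step 2 is well defined. The selected design also has $L_x<U_x$, since otherwise (3) would hold.

Fix $\xi$ and $x$. The queries to $x$ form an initial part of a sequence determined by its own table. Stage $j=1,2,\dots$ of this sequence applies Definition 2 until $U_x<\theta_{x,j}$ or $L_x=U_x$. By Lemma 4 and replay, stage $j$ has expected cost at most $J_x(\theta_{x,j})$.

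The algorithm makes a query in stage $j\ge2$ only when $M_x<U_x<\theta_{x,j-1}$. The event $\{M_x<\theta_{x,j-1}\}$ is independent of the table of $x$ and has probability at most $q_{j-1}=eq_j$. For stage 1 we use $1\le eq_1$. The expected spending on $x$ is therefore at most
$$e\sum_{j\ge1}q_j\,J_x\big(V_{q_j}(M_x)\big).$$
Averaging over $\xi$ gives
$$e\int_0^\infty e^{-t}J_x\big(V_{e^{-t}}(M_x)\big)\,dt=e\int_0^1J_x\big(V_q(M_x)\big)\,dq=e\,\mathbb EJ_x(M_x).$$
Summing over $x$ and applying (10) completes the proof. ∎
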